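\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\pinull}{\pi_{\mathrm{null}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\lfdr}{lfdr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Real}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How many labels can $p$-values replace?\\ Sharp limits under a monotone local false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wadekar and Soloff construct pseudo-labels for multiple testing that approximately share the conditional mean of the hidden null indicators. We determine how far this substitution can be strengthened. Given $m$ unlabeled $p$-values, we attach binary labels to $k$ of them and ask that the result be close in total variation to a truly labeled sample. We work in the i.i.d.\ two-groups model with known null proportion $\pinull$ and a nondecreasing local false discovery rate (lfdr) bounded by $1-\eps$, for a known $\eps\ge0$. Without any smoothness, we achieve error $O(k/(m\eps+\sqrt m))$. This bound, capped at one, is minimax up to universal constants when $\pinull\ge1/2$ and $\max\{\eps,m^{-1/2}\}\le(1-\pinull)/2$. For fixed $0<\eps<1-\pinull$ and a mild modulus of continuity, there is a sharp threshold: the minimax error of labeling a fraction $\kappa$ of the hypotheses tends to zero if $\kappa<\eps$ and to one if $\kappa>\eps$. By contrast, drawing independent labels from any calibrator fitted to the other $p$-values fails in the worst case once $k\gg m^{5/6}$.
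\end{abstract}

\section{Introduction}\label{sec:intro}

A large collection of $p$-values says a good deal about which null hypotheses are true, although no individual truth is observed. In the two-groups model \citep{efron2001}, the pairs $(p_i,Y_i)$ are i.i.d., the hidden label $Y_i=1$ marks a true null, and null $p$-values are uniform. If $f$ is the marginal density and $\pinull=\PP\{Y=1\}$, then
\[
\lfdr(t)=\PP\{Y=1\mid p=t\}=\pinull/f(t).
\]
Once $\pinull$ is known, the law of the $p$-values therefore determines the law of the labeled data.

\citet{wadekar2026} use this fact to bring supervised calibration to multiple testing. With $\pinull$ known, their pseudo-labels are the rescaled spacings
\begin{equation}\label{eq:pseudo}
\widetilde Y_{(r)}=m\pinull\,(p_{(r)}-p_{(r-1)}).
\end{equation}
They show that weighted averages of pseudo-labels and of true labels have the same limits, so tools such as reliability diagrams remain consistent. Consistency does not transfer the level of a calibration test, or the coverage of a confidence band such as that of \citet{dimitriadis2023}. Pseudo-labels are not binary, and their variance is about $\lfdr^2$, whereas a true label has variance $\lfdr(1-\lfdr)$.

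We ask for labels that transfer all such guarantees at once. An observer who knows $f$ should be unable to tell $k$ synthetically labeled $p$-values from $k$ truly labeled ones. The question is how large $k$ can be. The answer depends on the margin $\eps$ by which the lfdr stays below one.

\paragraph{Our contributions.} Suppose that the lfdr is nondecreasing and at most $1-\eps$, and that $\pinull$ and $\eps$ are known.
\begin{enumerate}
\item We show that the \textbf{minimax error} has order $\min\{1,k/(m\eps+\sqrt m)\}$, with no logarithmic factors (Theorem~\ref{thm:rate}). The lower bound assumes $\pinull\ge1/2$ and $\max\{\eps,m^{-1/2}\}\le(1-\pinull)/2$. The upper bound needs neither condition, and allows unbounded densities with infinitely many jumps.
\item For fixed $0<\eps<1-\pinull$ and a modulus of continuity $o(1/\log^2(1/h))$, we find a \textbf{sharp threshold} at $k=\eps m$ (Theorem~\ref{thm:threshold}). It is attained by rounding blocks of pseudo-labels with a Laguerre polynomial. The converse already holds for $(4/\pinull)$-Lipschitz lfdr.
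\item On the same Lipschitz class, we show that \textbf{fitting a calibrator is not enough}. Independent draws from any predictor trained on the remaining $p$-values, including the isotonic one, have worst-case error tending to one when $k\gg m^{5/6}$ (Theorem~\ref{thm:plugin}).
\end{enumerate}

\paragraph{Related work.} The closest work is \citet{wadekar2026}, which builds on the calibration property of the lfdr \citep{xiang2025} and on its monotone estimation \citep{strimmer2008,soloff2024}. These papers do not compare the joint law of surrogate labels with that of true labels. Our criterion is a version of the deficiency of \citet{lecam1964}. Asymptotic equivalence theory \citep{nussbaum1996,grama1998,brown2004} suggests the value of our threshold through a comparison of Fisher informations. That theory requires smoothness of order at least $1/2$, which our classes lack. Sample amplification \citep{axelrod2020,axelrod2022} uses the same criterion to enlarge a sample from one distribution. From it we borrow the idea of generating a sufficient statistic first, and the lesson that simulation can be easier than learning.

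Producing a single label is a Bernoulli factory problem \citep{keane1994,nacu2005}. Our random walk, with its martingale and checkpoints, is adapted from the linear factories of \citet{huber2016,huber2017}. Huber proves that order $1/\eps$ identically distributed coins are necessary and sufficient for one output. Here the coins have different unknown biases and many outputs compete for them. Handling these two features is the main work in Theorem~\ref{thm:rate}. Pooling data with synthetic nulls is a familiar device \citep{gutmann2010,gao2026}. Approximating a signed kernel by a Markov kernel, as we do in Section~\ref{sec:laguerre}, is the strategy of \citet{lou2024} for other pairs of models.

\section{Framework: synthetic labels in multiple testing}\label{sec:framework}

\subsection{Labelers and their error}

Fix $\pinull\in(0,1)$. For $0\le\eps\le1-\pinull$, let $\cM_\eps$ be the set of nonincreasing densities $f$ on $(0,1]$ with $\pinull/f\le1-\eps$. Thus $\cM_0$ imposes only monotonicity of the lfdr. Write $P_f$ for the law of $(p,Y)$.

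A \emph{labeler} is a randomized map from $(p_1,\ldots,p_m)$ to $(\widehat Y_1,\ldots,\widehat Y_k)\in\{0,1\}^k$. The $p$-values are unsorted, so $p_1,\ldots,p_k$ is a random subsample. The minimax error over a class $\cM$ is
\[
\Delta_{k,m}(\cM)=\inf_{\text{labelers}}\ \sup_{f\in\cM}\ \TV\Big(\mathrm{Law}_f\big((p_i,\widehat Y_i)_{i\le k}\big),\,P_f^{\otimes k}\Big).
\]
If a labeler has error $\delta$, then the level, power or coverage of any supervised procedure changes by at most $\delta$ when it is run on the synthetic sample. The procedure must not also use the other $m-k$ $p$-values. A predictor being assessed should thus be trained on separate data.

\subsection{The minimax error}

\begin{theorem}\label{thm:rate}
There are universal constants $c,C>0$ such that, for all $1\le k\le m$, $\pinull\in(0,1)$ and $0\le\eps\le1-\pinull$,
\[
\Delta_{k,m}(\cM_\eps)\le C\min\Big\{1,\frac{k}{m\eps+\sqrt m}\Big\}.
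\]
If also $\pinull\ge1/2$ and $\max\{\eps,m^{-1/2}\}\le(1-\pinull)/2$, then
\[
\Delta_{k,m}(\cM_\eps)\ge c\min\Big\{1,\frac{k}{m\eps+\sqrt m}\Big\}.
\]
\end{theorem}

For fixed $\pinull\ge1/2$, vanishing error over $\cM_0$ is possible exactly when $k=o(\sqrt m)$. A small fixed margin raises this to $k=o(m)$.

The rate has a simple interpretation. Suppose that the lfdr reaches $1-\eps$ by a jump of order $\eps$. Unlabeled data locate the jump only to within $1/(m\eps^2)$. In a labeled sample of size $k$, a window of that length holds about $k/(m\eps)$ non-nulls. The proof, in Appendix~\ref{app:rate}, turns this into a lower bound using three densities. It applies even to procedures that invent new $p$-values, so the Le Cam deficiency has the same order.

\section{Labeling with decoys and a stack}\label{sec:stack}

This section constructs the labeler behind the upper bound. Its inputs are constants $\bar\pi>0$, $\eps\in(0,1)$ and $\tau\in(0,1]$. It aims at the regression function $\ell=\bar\pi/f$ on $(0,\tau]$. The main case is $\bar\pi=\pinull$ and $\tau=1$.

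\subsection{One label from a random walk}

Pool a Poisson process of \emph{real} $p$-values, of intensity $\nu f$, with simulated \emph{decoys} of intensity $\nu\bar\pi$. Call the pooled points \emph{tokens}. Given their positions, the tokens have independent types, and one at $t$ has \emph{odds} $\ell(t)$: it is a decoy with probability $\ell(t)/(1+\ell(t))$.

For constant odds $\ell<1$, consider a walk from $1$ that steps down at decoys and up at real tokens. It reaches zero with probability exactly $\ell$, but otherwise runs forever. Following \citet{huber2016}, we add checkpoints that stop it without changing this probability. Put
\[
a_s=1-\tfrac\eps2(1-2^{-s})\quad(s\ge0),\qquad K_s=\lceil4^s/\eps\rceil\quad(s\ge1).
\]
The walk starts at height $X=1$ in stage $s=0$ and repeats the following steps.
\begin{enumerate}
\item Read a token. If it is a decoy, decrease $X$ by one. If it is real, increase $X$ by one with probability $a_s$.
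\item If $X=0$, stop and output $1$.
\item If $X=K_{s+1}$, toss a coin with success probability $(a_{s+1}/a_s)^{K_{s+1}}$. On success, increase $s$ by one. On failure, stop and output $0$.
\end{enumerate}

\subsection{Many labels from one sweep}

Each walk needs tokens close to the $p$-value being labeled, and different walks need different tokens. A stack meets both needs. Set $\nu=m/4$ and $\rho=\eps/(32C_0)$, where $C_0\ge1$ is the universal constant of Lemma~\ref{lem:walk}. The \emph{stack labeler} works as follows.
\begin{enumerate}
\item Draw independent $N_1\sim\mathrm{Poisson}(\rho\nu)$ and $N_2\sim\mathrm{Poisson}(\nu)$. If $N_1<k$ or $N_1+N_2>m$, output zeros.
\item Call $p_1,\ldots,p_{N_1}$ \emph{targets}, and use the next $N_2$ $p$-values as real tokens. Generate decoys at rate $\nu\bar\pi$.
\item Start with a stack of infinitely many artificial real tokens, regarded as having odds zero. Sweep $(0,\tau]$ from left to right. Push each token onto the stack. At each target, run a fresh walk on tokens popped from the stack, and use its output as the label.
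\end{enumerate}

\subsection{Finite-sample guarantee}

\begin{theorem}\label{thm:stack}
Let $p_1,\ldots,p_m$ be i.i.d.\ with density $f$, and suppose that $\ell=\bar\pi/f$ is nondecreasing and at most $1-\eps$ on $(0,\tau]$. Let $\mathcal I=\{i\le k:p_i\le\tau\}$. The stack labeler can be coupled with variables $(Y_i')_{i\in\mathcal I}$ that are independent $\mathrm{Bernoulli}(\ell(p_i))$ given $p_1,\ldots,p_k$, so that
\[
\PP\{\widehat Y_i\ne Y_i'\text{ for some }i\in\mathcal I\}\le\frac{Ck}{m\eps},
\]
where $C$ is universal.
\end{theorem}

Nothing is assumed beyond $\tau$. The small $p$-values can therefore be labeled at the fast rate even when the lfdr tends to one at the right endpoint. If $\pinull$ is unknown, one may take $\bar\pi=1$ on an initial interval where $f$ is nonincreasing and at least $1/(1-\eps)$. The labels then imitate independent draws with the conservative null probability $1/f\ge\lfdr$.

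We prove Theorem~\ref{thm:stack} in Appendix~\ref{app:stack}. A walk reads $O(1/\eps)$ tokens on average but occasionally reads about $1/\eps^2$, which can force later walks to use distant tokens. We show that the expected number of mismatches among all of the roughly $\rho\nu$ targets is nevertheless bounded by a constant.

\section{Rounding pseudo-labels with Laguerre polynomials}\label{sec:laguerre}

The lower bound in Theorem~\ref{thm:rate} uses jumps. Under mild continuity, a positive fraction of the hypotheses can be labeled with vanishing error, and we can find that fraction exactly.

\subsection{From a gamma variable to a binomial count}

Where the lfdr has constant value $\ell$, a sum $S$ of $n$ pseudo-labels \eqref{eq:pseudo} behaves like $\ell\,\Gamma_n$, with $\Gamma_n\sim\mathrm{Gamma}(n,1)$. We want to turn $S$ into $b$ independent labels. Write $(n)_j=n(n+1)\cdots(n+j-1)$ and define
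\begin{equation}\label{eq:laguerre}
\Lambda_{b,n}(x)=\sum_{j=0}^b\binom bj\frac{(-x)^j}{(n)_j},\qquad
G_s(z)=\Lambda_{b,n}\big(s(1-z)\big)=\sum_{j=0}^bw_j(s)z^j.
\end{equation}
If $S=\ell\,\Gamma_n$, then $\EE S^j=\ell^j(n)_j$. Hence $\EE G_S(z)=(1-\ell+\ell z)^b$, that is,
\begin{equation}\label{eq:unbiased}
\EE w_j(S)=\binom bj\ell^j(1-\ell)^{b-j}.
\end{equation}
The polynomial $\Lambda_{b,n}$ is a multiple of the Laguerre polynomial $L_b^{(n-1)}$, so its zeros $x_1,\ldots,x_b$ are real and positive \citep{szego1975}. Thus
\begin{equation}\label{eq:product}
G_s(z)=\prod_{i=1}^b\Big(1+\frac{s}{x_i}(z-1)\Big).
\end{equation}
When $S\le\min_ix_i$, this suggests tossing coins with probabilities $S/x_1,\ldots,S/x_b$ and shuffling the outcomes. Shuffling unequal coins creates negative dependence, which offsets the positive dependence caused by sharing $S$.

Reaching the threshold requires larger values of $S$, for which some $w_j(S)$ may be negative. We therefore draw a count from
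\[
Q_s(j)=\frac{w_j(s)_+}{\sum_iw_i(s)_+}
\]
at $s=S$, and assign that many ones uniformly at random among the $b$ positions. The denominator is at least $G_s(1)=1$. Lemma~\ref{lem:laguerre} shows that the error is exponentially small in $b$ when $b/(n+b)$ is held at any fixed value below $1-\ell$. The \emph{Laguerre labeler} applies this rule to blocks of order $\log m$ neighboring $p$-values.

\subsection{A sharp threshold}

For a positive nondecreasing function $\omega$ on $(0,1]$, let $\cM_\eps(\omega)$ consist of those $f\in\cM_\eps$ with $|\lfdr(s)-\lfdr(t)|\le\omega(|s-t|)$ for all $s\ne t$.

\begin{theorem}\label{thm:threshold}
Fix $\pinull\in(0,1)$, $0<\eps<1-\pinull$ and $\kappa\in(0,1]$. Suppose that $\omega(h)\ge4h/\pinull$ for all $h$ and that $\omega(h)\log^2(1/h)\to0$ as $h\to0$. Then
\[
\lim_{m\to\infty}\Delta_{\lfloor\kappa m\rfloor,m}\big(\cM_\eps(\omega)\big)=
\begin{cases}0,&\kappa<\eps,\\1,&\kappa>\eps.\end{cases}
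\]
\end{theorem}

The lower bound on $\omega$ is used only for the converse. Every positive H\"older exponent is allowed, and the lfdr may vanish at the origin.

To interpret the threshold, note that only the non-null part of the model is unknown. Near $t$, a labeled sample measures $f$ through its non-nulls, with variance proportional to $(f(t)-\pinull)/k$. An unlabeled sample measures it with variance proportional to $f(t)/m$. Simulation cannot reduce the attainable variance, which suggests the constraint $k/m\le1-\lfdr(t)$. Theorem~\ref{thm:threshold}, proved in Appendix~\ref{app:threshold}, shows that there is no other asymptotic obstruction.

\subsection{The limits of a fitted calibrator}

A \emph{plug-in labeler} fits a possibly randomized predictor $\widehat g:[0,1]\to[0,1]$ to $p_{k+1},\ldots,p_m$ and draws $\widehat Y_i\sim\mathrm{Bernoulli}(\widehat g(p_i))$ independently. The natural example uses the isotonic calibrator of \citet{wadekar2026}.

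\begin{theorem}\label{thm:plugin}
Fix $\pinull\in(0,1)$ and $0<\eps<1-\pinull$, and let $\omega(h)=4h/\pinull$. If $k\le m$ and $k/m^{5/6}\to\infty$, then the worst-case error over $\cM_\eps(\omega)$ of every sequence of plug-in labelers tends to one.
\end{theorem}

The proof, in Appendix~\ref{app:plugin}, constructs a test that detects the estimation error of $\widehat g$ from the labels. We do not claim that the exponent $5/6$ is optimal. It suffices to separate every plug-in labeler from our constructions by a power of $m$.

\section{Discussion}

For a monotone lfdr and known $\pinull$, pseudo-labels can be improved from matching a conditional mean to matching an entire joint distribution. The cost is that only a subsample is labeled. Its size is governed by the non-null probability in the least promising region being labeled, and falls to order $\sqrt m$ in the worst case when that probability may vanish.

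\paragraph{Limitations and future directions.} Synthetic labels reveal nothing about the true labels beyond what the $p$-values contain. Their purpose is to transfer guarantees. Our constructions use independence and monotonicity, whereas the regret bounds of \citet{wadekar2026} do not need monotonicity. We treat $\bar\pi$, $\eps$ and $\tau$ as fixed inputs and do not analyze data-driven choices. The constants are not optimized, and we have not studied performance at practical sample sizes. The critical case $\kappa=\eps$ remains open, as does the question of whether Theorem~\ref{thm:threshold} holds for every modulus of continuity $\omega(h)\ge4h/\pinull$.

\appendix

\section{Proofs of technical results}

We write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. This quantity is subadditive over products, and $H$ bounds both $\TV(P,Q)$ and $|\sqrt{P(A)}-\sqrt{Q(A)}|$ for every event $A$. Constants $c,C>0$ may change between occurrences. They are universal in Appendices~\ref{app:stack} and~\ref{app:rate}. Afterwards they may depend on fixed parameters, but not on $m$ or $f$.

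\subsection{Proof of Theorem~\ref{thm:stack}}\label{app:stack}

The first lemma bounds the running time and bias of one walk. The second bounds how often a target has to use tokens with substantially smaller odds than its own. Sums over $J$ run through $1,2,4,8,\ldots$, and we use the elementary bound
\begin{equation}\label{eq:dyadic}
\sum_JJ^\gamma e^{-a\eps^2J}\le C_{a,\gamma}\,\eps^{-2\gamma}\qquad(a,\gamma>0).
\end{equation}

\begin{lemma}\label{lem:walk}
Let $0<\ell\le1-\eps$. Run the walk on independent tokens with odds $\ell\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$. Let $T$ be the number of tokens read and $\Phi$ the probability of output $1$. Then, for a universal $C_0\ge1$,
\begin{align}
\EE[T(1+\eps^2T)]&\le C_0/\eps,\label{eq:time}\\
|\Phi-\ell|&\le C\sum_J\int_{\sqrt{\lambda_{2J}}}^{\sqrt\ell}e^{-J(1-u)^2/256}\dd u.\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Toss all checkpoint coins in advance, and let $\sigma$ be the number of successes before the first failure. Since $a_s/a_{s-1}\le1-\eps2^{-s-1}$, we have $\PP\{\sigma\ge s\}\le\exp(-2^{s-1})$ for $s\ge1$. The height never exceeds $K=K_{\sigma+1}$, which satisfies $K\ge1/\eps$ and $\EE K^2\le C/\eps^2$.

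\emph{Two basic estimates.} If the first $j$ tokens have odds at least $1-d$, with $d\in(0,1]$, then
\begin{equation}\label{eq:survival}
\PP\{T>j\mid\sigma\}\le d+(j+1)^{-1/2}.
\end{equation}
Indeed, during these steps the height is dominated by a $\pm1$ walk from $1$ with downward probability $(1-d)/(2-d)$. That walk avoids zero forever with probability $d$. Each path ending at its first visit to zero is at most as likely as under the symmetric walk. The symmetric walk survives $j$ steps with probability $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$, which gives \eqref{eq:survival}.

Next, if a token of odds $\lambda$ is read in stage $s$, the increment $\xi$ of the height satisfies
\begin{equation}\label{eq:step}
\EE z^\xi=1-\frac{(1-z)(a_sz-\lambda)}{z(1+\lambda)}\qquad(0<z\le1).
\end{equation}
If $d\in[\eps,1]$ and $z=1-d/4$, then $a_sz\ge1-3d/4$. Hence
\begin{equation}\label{eq:contract}
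\EE z^\xi\le e^{-d^2/32}\qquad\text{whenever }\lambda\le1-d.
\end{equation}
This also holds conditionally on $\sigma$.

\emph{Running time.} Put $d_J=1-\lambda_J\ge\eps$. Apply \eqref{eq:survival} to the first $J$ tokens and \eqref{eq:contract} to the next $J$. Since $(1-d_J/4)^{-K}\le e^{d_JK/3}$, Markov's inequality gives
\[
\PP\{T>2J\mid\sigma\}\le(d_J+J^{-1/2})\min\big\{1,e^{d_JK/3-d_J^2J/32}\big\}.
\]
We insert this into
\[
\EE[T(1+\eps^2T)\mid\sigma]\le C+C\sum_JJ(1+\eps^2J)\,\PP\{T>2J\mid\sigma\}.
\]
For the terms with $Jd_J<32K$, we have $1+\eps^2J\le33\eps K$ and $\sqrt J\le6K$. Both $Jd_J$ and $\sqrt J$ grow at least geometrically, because $d_J$ is nondecreasing. These terms therefore sum to at most $C\eps K^2$. In each remaining term the exponent is at most $-d_J^2J/48$, so the term is at most $C\sqrt J(1+\eps^2J)e^{-\eps^2J/96}$. These sum to at most $C/\eps$ by \eqref{eq:dyadic}. Averaging over $\sigma$ proves \eqref{eq:time}. In particular, $T<\infty$ almost surely.

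\emph{Bias.} Let $M_j=(\ell/a_s)^X$ be evaluated after $j$ rounds if the walk is still running, and let $M_j$ equal the output otherwise. Then $M_0=\ell$ and $0\le M_j\le1$. A checkpoint preserves the conditional mean of $M$. By \eqref{eq:step} with $z=\ell/a_s$, the process $M$ is a martingale if all odds equal $\ell$, and a supermartingale if all odds are at most $\ell$. In the first case the output has mean $\ell$. In the second, its conditional mean after $j$ rounds is at most $M_j$.

Let $\Phi_J$ be the output probability when the odds of tokens $1,\ldots,J-1$ are replaced by $\ell$. Then $\Phi_1=\Phi$. Also $\Phi_J\to\ell$, because the walk with constant odds terminates. The experiments defining $\Phi_J$ and $\Phi_{2J}$ differ only in tokens $J,\ldots,2J-1$. The square roots of a token's type probabilities form a unit vector at angle $\arctan\sqrt\lambda$. The Hellinger distance between the two token sequences is therefore at most $\sqrt J(\sqrt\ell-\sqrt{\lambda_{2J}})$.

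Condition on the common first $J-1$ rounds, with $T\ge J$. The two conditional output probabilities $P,P'$ are at most $M_{J-1}$, so
\[
|P-P'|=\big|\sqrt P-\sqrt{P'}\big|\big(\sqrt P+\sqrt{P'}\big)
\le2\sqrt{M_{J-1}}\,\min\big\{1,\sqrt J(\sqrt\ell-\sqrt{\lambda_{2J}})\big\}.
\]
Write $\eta=1-\ell\ge\eps$. Since $\ell/a_s\le1-\eta/2$, we have $\sqrt M\le(1-\eta/4)^X$ while the walk runs. Apply \eqref{eq:survival} for $\lceil J/2\rceil-1$ rounds and \eqref{eq:contract} for the next $\lfloor J/2\rfloor$, both with $d=\eta$. This yields
\[
\EE\big[\sqrt{M_{J-1}};\,T\ge J\big]\le\big(\eta+\sqrt{2/J}\big)e^{-\eta^2\lfloor J/2\rfloor/32}\le CJ^{-1/2}e^{-\eta^2J/128}.
\]
Consequently,
\[
|\Phi_J-\Phi_{2J}|\le Ce^{-\eta^2J/128}\min\big\{J^{-1/2},\sqrt\ell-\sqrt{\lambda_{2J}}\big\}.
\]
For $u\in[\sqrt\ell-J^{-1/2},\sqrt\ell]$ we have $J(1-u)^2\le2J\eta^2+2$. The last display is thus at most a constant times the $J$th integral in \eqref{eq:bias}. Summing over $J$ finishes the proof.
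\end{proof}

For the analysis of the sweep, extend the $p$-values to an infinite i.i.d.\ sequence and ignore the early exit in step~1. Targets, real tokens and decoys are then independent Poisson processes. Given all their positions, a point at $t$ has these three types with probabilities proportional to $\rho f(t)$, $f(t)$ and $\bar\pi$, independently across points.

Reveal whether a point is a target when the sweep reaches it. Reveal whether a token is a decoy only when it is popped. Given this history, the tokens on the stack have independent types with their original odds. By monotonicity, target $i$ sees odds $\ell(p_i)\ge\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ from the top down. Lemma~\ref{lem:walk} therefore applies conditionally at each target.

\begin{lemma}\label{lem:stack}
For $x>0$ and $j\ge1$, let $B_j(x)$ count the targets in $(0,\tau]$ with $\lambda_{i,j}\le x<\ell(p_i)$. Then
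\[
\EE B_j(x)\le C\rho\,\eps^{-1/2}j^{3/4}(1+\eps^2j).
\]
\end{lemma}

\begin{proof}
Define $v(h)=h^{-3/4}(1+\eps^2h)^{-1}$ and $V(h)=\sum_{r=1}^hv(r)$. Then $v$ is decreasing, $v(h)\le4v(h+1)$, and $V(\infty)\le C\eps^{-1/2}$. For integers $h\ge0$ and $t\ge1$,
\begin{equation}\label{eq:drop}
V(h)-V((h-t)_+)\le16\,v(h+1)\,t(1+\eps^2t).
\end{equation}
It suffices to check this for $t\le h$. In that case $1+\eps^2h\le(1+\eps^2r)(1+\eps^2t)$ for $r>h-t$, and
\[
\sum_{r=h-t+1}^hr^{-3/4}\le\frac th\sum_{r=1}^hr^{-3/4}\le4th^{-3/4}.
\]

Let $L$ be the number of tokens on the stack with odds above $x$. They lie on top, and $L=0$ until the sweep enters $\{\ell>x\}$. In that region, a token changes $L$ to $L+1$ and a target changes it to $(L-T)_+$. The probability $q$ that the next point is a target satisfies $1-q\ge q/\rho$. By \eqref{eq:time}, \eqref{eq:drop} and the choice of $\rho$, the conditional mean increment of $V(L)$ is at least
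\[
v(L+1)\Big(1-q-\frac{16C_0q}{\eps}\Big)\ge\frac{q\,v(L+1)}{2\rho}.
\]
Sum over the points of the region, and write $L_i$ for the value of $L$ just before target $i$. Since $V$ is bounded,
\[
\EE\sum_{i:\,\ell(p_i)>x}v(L_i+1)\le2\rho V(\infty).
\]
Each target counted by $B_j(x)$ has $L_i+1\le j$, and so contributes at least $v(j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Let $\Phi^{(i)}$ be the conditional probability that target $i$ receives label $1$. Sum \eqref{eq:bias} over the targets in $(0,\tau]$, and use Lemma~\ref{lem:stack}, the inequality $1-\sqrt{1-\eps}\ge\eps/2$, and \eqref{eq:dyadic}:
\begin{align*}
\EE\sum_i|\Phi^{(i)}-\ell(p_i)|
&\le C\sum_J\int_0^{\sqrt{1-\eps}}e^{-J(1-u)^2/256}\,\EE B_{2J}(u^2)\dd u\\
&\le C\rho\,\eps^{-1/2}\sum_JJ^{1/4}(1+\eps^2J)e^{-\eps^2J/1024}
\le C\rho/\eps\le C.
\end{align*}

Now condition also on $N_1,p_1,\ldots,p_{N_1}$. This does not change the law of the unread token types, so it does not change $\Phi^{(i)}$. At each target, use fresh randomness to couple $\widehat Y_i$ with a binary $Y_i'$ whose conditional mean is $\ell(p_i)$, with conditional mismatch probability $|\Phi^{(i)}-\ell(p_i)|$. The conditional mean of $Y'_i$ does not depend on earlier outcomes. The $Y_i'$ are thus independent given the targets. If $N_1<k$, draw all the required $Y_i'$ afresh.

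We may assume $k\le\rho\nu/2$, since otherwise the claimed bound exceeds one for a suitable $C$. Given $N_1$, the mismatch indicators of the targets are exchangeable, where targets beyond $\tau$ count as matches. Restoring the early exit, the probability of a mismatch in $\mathcal I$ is at most
\[
\PP\{N_1<\rho\nu/2\}+\PP\{N_1+N_2>m\}+\frac{2k}{\rho\nu}\,C
\le\frac4{\rho\nu}+\frac2m+\frac{2Ck}{\rho\nu},
\]
by Chebyshev's inequality. Since $\rho\nu=m\eps/(128C_0)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
\emph{Upper bound.} The case $m=1$ is trivial. If $\eps\ge m^{-1/2}$, apply Theorem~\ref{thm:stack} with $\bar\pi=\pinull$ and $\tau=1$. Otherwise apply it with $\bar\pi=(1-m^{-1/2})\pinull$ and margin $m^{-1/2}$. In that case $|\ell-\lfdr|\le m^{-1/2}$, which adds at most $k/\sqrt m$ to the error.

\emph{Lower bound.} Replacing $\eps$ by $\max\{\eps,m^{-1/2}\}$ shrinks the class and changes the claimed rate by at most a factor of two. So assume $m^{-1/2}\le\eps\le(1-\pinull)/2\le1/4$. Put $f_*=\pinull/(1-\eps)$. Then $f_*\ge1/2$, $1-f_*\ge\eps$ and $f_*-\pinull=\eps f_*$. Let
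\[
w=10^{-3}\min\Big\{\frac1{m\eps^2},\frac1{k\eps}\Big\}\le10^{-3},\qquad B=(0,\tfrac1{48}],\qquad I=(\tfrac1{48},\tfrac1{48}+w],
\]
and define three densities
\[
f_0=f_*+48(1-f_*)1_B,\qquad f_2=f_0+12\eps f_*(1_I-48w1_B),\qquad f_1=\sqrt{f_0f_2}/Z,
\]
where $Z=\int\sqrt{f_0f_2}\le1$. On $B$ we have $f_2\ge f_*+36\eps$. All three densities are therefore nonincreasing and at least $f_*$, so they belong to $\cM_\eps$. Moreover,
\[
2(1-Z)=H^2(f_0,f_2)\le\frac1{4f_*}\int(f_2-f_0)^2\le36\eps^2(w+48w^2)\le72\eps^2w.
\]
Hence $Z^{2m}\ge1-72m\eps^2w\ge0.9$.

Let $A$ be the event that a sample of $k$ pairs contains a point of $I$ with label $0$. On $I$, the non-null density $f_j-\pinull$ equals $\eps f_*$ for $j=0$ and $13\eps f_*$ for $j=2$. For $j=1$ it is at least $5\eps f_*$, because $\sqrt{1+12\eps}\ge1+4\eps$. With $x=kw\eps f_*\le10^{-3}$, we obtain
\[
P_{f_0}^{\otimes k}(A)\le x,\qquad P_{f_2}^{\otimes k}(A)\le13x,\qquad P_{f_1}^{\otimes k}(A)\ge1-e^{-5x}\ge4.9x.
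\]

Consider any randomized procedure with error at most $\delta$ at all three densities. Let $\psi(p_1,\ldots,p_m)$ be the probability that its output lies in $A$. By Cauchy--Schwarz,
\[
Z^{2m}\Big(\int\psi f_1^{\otimes m}\Big)^2\le\int\psi f_0^{\otimes m}\int\psi f_2^{\otimes m}.
\]
If $\delta\le x/4$, the left side is at least $0.9(4.65x)^2>19x^2$, while the right side is at most $(1.25x)(13.25x)<17x^2$. Therefore
\[
\delta>\frac x4\ge\frac1{8000}\min\Big\{1,\frac k{m\eps}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We first record three facts about the polynomials in \eqref{eq:laguerre}. Expanding $(z-1)^j$ gives
\begin{equation}\label{eq:coef}
w_j(s)=\binom bj\frac{s^j}{(n)_j}\Lambda_{b-j,\,n+j}(s).
\end{equation}
The linear and quadratic coefficients of $\Lambda_{b,n}$ give
\begin{equation}\label{eq:power}
\sum_i\frac1{x_i}=\frac bn,\qquad\sum_i\frac1{x_i^2}=\frac{b(n+b)}{n^2(n+1)}.
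\end{equation}
Finally,
\begin{equation}\label{eq:zero}
\min_ix_i\ge\big(\sqrt{n+b-1}-\sqrt b\big)^2.
\end{equation}
To see this, use the three-term recurrence \citep[Section~5.1]{szego1975}. The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $n+2i$ for $0\le i<b$ and off-diagonal entries $\sqrt{i(n+i-1)}$ for $1\le i<b$. By Cauchy--Schwarz, the off-diagonal entries in row $i$ sum to at most $2\sqrt{(i+\frac12)(n+i-\frac12)}$. Gershgorin's theorem bounds every eigenvalue below by $\min_i\big(\sqrt{n+i-\frac12}-\sqrt{i+\frac12}\big)^2$, which implies \eqref{eq:zero}.

\begin{lemma}\label{lem:laguerre}
Fix $0<\theta<\eps<1$ and let $n=\lceil b(1-\theta)/\theta\rceil$. There are $c,C>0$, depending only on $\theta$ and $\eps$, such that for all $b\ge1$, $0<\ell\le1-\eps$ and $S=\ell\,\Gamma_n$,
\[
\TV\big(\EE Q_S,\ \mathrm{Binomial}(b,\ell)\big)\le Ce^{-cb}.
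\]
\end{lemma}

\begin{proof}
We may take $b$ large. Put $\ell_1=n/(n+b)\ge1-\theta$ and $s_1=n\ell_1$, and fix $y_*\in(1-\eps,1-\theta)$.

\emph{Size of the coefficients.} Let $s\le s_1$, $\alpha_i=s/x_i$ and $\mu=bs/n\le b$. By \eqref{eq:power}, $\sum_i\alpha_i^2\le\sum_i\alpha_i=\mu$. For complex $z$, \eqref{eq:product} then gives
\[
|G_s(z)|^2=\prod_i\big(1+2\alpha_i\Real(z-1)+\alpha_i^2|z-1|^2\big)\le e^{\mu(|z|^2-1)}.
\]
Cauchy's estimate on $|z|=e^{-t}$ yields $|w_j(s)|\le e^{t(j-\mu)+bt^2}$ for $t\ge0$. Hence, for $s\le s_1$ and $\delta>0$,
\begin{equation}\label{eq:size}
|w_j(s)|\le1\quad\text{for all }j,\qquad|w_j(s)|\le e^{-b\delta^2/4}\quad\text{for }j\le\mu-\delta b.
\end{equation}

\emph{Sign of the coefficients.} By \eqref{eq:coef} and \eqref{eq:zero}, $w_j(s)\ge0$ whenever $\sqrt s+\sqrt{b-j}\le\sqrt{n+b-1}$. If $y=s/n\le y_*$ and $j\ge\mu-\delta b$, the left side is at most $\sqrt{ny}+\sqrt{b(1-y+\delta)}$. Now $b/(n+b)\to\theta$, and
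\[
\max_{0\le y\le y_*}\Big\{\sqrt{(1-\theta)y}+\sqrt{\theta(1-y)}\Big\}<1,
\]
since equality in Cauchy--Schwarz requires $y=1-\theta$. So for a small fixed $\delta$ and all large $b$, these coefficients are nonnegative. Together with \eqref{eq:size} and $\sum_jw_j(s)=1$, this gives
\begin{equation}\label{eq:negative}
\sum_j|w_j(s)-Q_s(j)|\le2\sum_jw_j(s)_-\le2be^{-b\delta^2/4}\qquad(s\le ny_*).
\end{equation}

\emph{The tail.} For $s>s_1$ the coefficients can be large, so we bound their signed contribution by the maximum modulus principle. For $\Real\zeta>0$, define
\[
R_j(\zeta)=\int_{s_1}^\infty w_j(s)\frac{s^{n-1}}{(n-1)!}e^{-(s-s_1)\zeta}\dd s.
\]
This is a polynomial in $u=1/\zeta$. By \eqref{eq:unbiased} and analytic continuation,
\[
e^{-s_1\zeta}R_j(\zeta)=\binom bju^{n+j}(1-u)^{b-j}-\int_0^{s_1}w_j(s)\frac{s^{n-1}}{(n-1)!}e^{-s\zeta}\dd s.
\]
Take $\Real\zeta=1/\ell_1$. The last integral has modulus at most $\ell_1^n$ by \eqref{eq:size}. On this line, $|u|^2=\ell_1^2t$ and $\Real u=\ell_1t$ for some $t\in(0,1]$. By Cauchy--Schwarz,
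\[
(|u|+|1-u|)^2\le\frac{|u|^2}{\ell_1}+\frac{|1-u|^2}{1-\ell_1}=1+(1-t)\frac nb.
\]
The binomial term thus has modulus at most
\[
|u|^n(|u|+|1-u|)^b\le\ell_1^n(te^{1-t})^{n/2}\le\ell_1^n.
\]
We conclude that $|R_j|\le2e^n\ell_1^n$ when $u$ lies on the circle with diameter $[0,\ell_1]$, and hence also inside it. At $u=\ell$ this gives
\begin{equation}\label{eq:tail}
\big|\EE[w_j(S);S>s_1]\big|=\ell^{-n}e^{-s_1/\ell}|R_j(1/\ell)|
\le2\exp\Big\{-n\Big(\frac{\ell_1}\ell-1-\log\frac{\ell_1}\ell\Big)\Big\}\le2e^{-cb},
\end{equation}
because $\ell_1/\ell\ge(1-\theta)/(1-\eps)>1$.

\emph{Conclusion.} By \eqref{eq:unbiased}, the difference between the binomial probability of $j$ and $\EE Q_S(j)$ is
\[
\EE[w_j(S)-Q_S(j);S\le ny_*]+\EE[w_j(S);ny_*<S\le s_1]+\EE[w_j(S);S>s_1]-\EE[Q_S(j);S>ny_*].
\]
The first and third terms are controlled by \eqref{eq:negative} and \eqref{eq:tail}. The other two have modulus at most $\PP\{S>ny_*\}\le e^{-cb}$, by \eqref{eq:size} and a Chernoff bound. Summing over $j$ proves the lemma.
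\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $\kappa<\eps$]
Let $k=\lfloor\kappa m\rfloor$, fix $\kappa<\kappa'<\theta<\eps$, and write $\ell=\lfdr$.

\emph{The Laguerre labeler.} Let $b_0=\lceil A\log m\rceil$, with $A$ a large constant. Sort $p_1,\ldots,p_k$ and divide them into consecutive blocks of predetermined sizes in $[b_0,2b_0)$. To each block associate the interval $I$ from the last point of the previous block, or from zero, to its own last point. Put $\nu=(1-\theta)m$ and take a $\mathrm{Poisson}(\nu)$ number of the remaining $p$-values as auxiliary points. For a block of size $b$, let $n=\lceil b(1-\theta)/\theta\rceil$. Let $S$ be $\nu\pinull$ times the distance from the left end of $I$ to its $n$th auxiliary point. Draw a count from $Q_S$ and place that many ones uniformly in the block. If there are too few points at any step, output zeros.

\emph{Rare events.} The Poisson number exceeds $m-k$ with probability $o(1)$. We may therefore treat the auxiliary points as an independent Poisson process of intensity $\nu f$. The mass $\int_If$ has the $\mathrm{Beta}(b,k+1-b)$ law. By Chernoff bounds, outside an event of probability $Cme^{-cb_0}$, every block satisfies
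\[
\frac b{\kappa'm}\le\int_If\le\frac{2b}{\kappa m}.
\]
Condition on such $p_1,\ldots,p_k$. The blocks are then independent. The number of auxiliary points in $I$ is Poisson with mean at least $b(1-\theta)/\kappa'$, so it falls below $n$ with probability at most $Ce^{-cb_0}$. The constants in these exponents, and those below, do not depend on $A$. We choose $A$ so that all terms $me^{-cb_0}$ tend to zero.

Since $f\ge\pinull$, every $I$ has length at most $m^{-1/2}$ for large $m$. Let $\ell^-\le\ell^+$ be the values of $\ell$ at its endpoints, taking the limit at zero, and put $\gamma=\omega(m^{-1/2})^{1/2}$. Then
\[
\ell^+-\ell^-\le\gamma^2,\qquad\gamma\log m\to0.
\]
After rescaling $I$ by $\nu\pinull$, its auxiliary points have intensity $\lambda=1/\ell$. Extend this process to the right with independent points of intensity $1/\ell^+$, and redefine $S$ as the $n$th arrival time. This affects the output only on the rare events above. We now replace $S$ by $S^+=\ell^+\Gamma_n$ in every block.

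\emph{Blocks with $\ell^-\ge\gamma$.} Put $u=\ell/\ell^+\in[\ell^-/\ell^+,1]$. The Kullback--Leibler divergence of the first $n$ arrivals from those of a process of intensity $1/\ell^+$ is $\EE\int_0^S\lambda\,(u-1-\log u)$. Since $\EE\int_0^S\lambda=n$ and $u-1-\log u\le(1-u)^2/u$, it is at most
\[
n\frac{(\ell^+-\ell^-)^2}{\ell^+\ell^-}\le n\gamma^2\Big(\frac1{\ell^-}-\frac1{\ell^+}\Big).
\]
By monotonicity, these bounds telescope to at most $Cb_0\gamma\to0$. Pinsker's inequality shows that replacing all these blocks costs $o(1)$ in total variation.

\emph{Blocks with $\ell^-<\gamma$.} Couple the two variables by taking $\Gamma_n=\int_0^S\lambda$, so that $\ell^-\Gamma_n\le S\le S^+$. By \eqref{eq:zero}, $\min_ix_i\ge cn$. Since $\ell^+\le\gamma+\gamma^2\to0$, we have $S^+\le\min_ix_i$ except with probability $e^{-cb_0}$. In that case, \eqref{eq:product} shows that $Q_S$ and $Q_{S^+}$ are laws of sums of independent Bernoulli variables. By \eqref{eq:power}, their distance is at most $(S^+-S)b/n$, whose mean is at most $b(\ell^+-\ell^-)$. The total cost over these blocks is at most $2b_0(\gamma+\gamma^2)+me^{-cb_0}\to0$.

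\emph{Comparison with true labels.} After these replacements, Lemma~\ref{lem:laguerre} shows that the labels are within $Cme^{-cb_0}$ of independent Bernoulli variables with mean $\ell^+$ in each block. For a point $p_i$ in a block, the squared Hellinger distance between $\mathrm{Bernoulli}(\ell^+)$ and $\mathrm{Bernoulli}(\ell(p_i))$ is at most
\[
\gamma\Big[\big(\sqrt{\ell^+}-\sqrt{\ell^-}\big)+\big(\sqrt{1-\ell^-}-\sqrt{1-\ell^+}\big)\Big].
\]
The sum over all points telescopes to at most $4b_0\gamma\to0$. All bounds are uniform over $\cM_\eps(\omega)$.
\end{proof}

The two remaining lower bounds perturb the density
\begin{equation}\label{eq:base}
f_0(t)=f_*+2(1-f_*)(1-t),\qquad f_*=\frac{\pinull}{1-\eps}<1.
\end{equation}
Suppose $r$ is smooth and compactly supported in $(0,1)$, with $\int r=0$ and $|r'|\le2(1-f_*)$. Then $f_0+r$ is a nonincreasing density, is at least $f_*$, and has a $(4/\pinull)$-Lipschitz lfdr. It therefore belongs to $\cM_\eps(\omega)$.

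\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $\kappa>\eps$]
We use the local asymptotic minimax theorem \citep[Theorem~8.11]{vdv1998}. Suppose that an i.i.d.\ model indexed by $\beta\in\mathbb R^d$ is differentiable in quadratic mean at zero, with nonsingular information $\mathcal J$. Then any estimators $T_m$ and any $r>0$ satisfy
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_{m\to\infty}\ \max_{h\in\mathcal H}\ \PP_{h/\sqrt m}\big\{\|\sqrt m\,T_m-h\|^2>r\big\}\ge\PP\big\{\|N(0,\mathcal J^{-1})\|^2>r\big\}.
\]
Randomized estimators are covered by attaching an independent uniform variable to each observation.

Since $f_0(1)-\pinull=\eps f_*<\kappa f_*$, there are an open interval $U$ near $1$ and constants $v,v'$ with
\[
\sup_U(f_0-\pinull)/\kappa<v<v'<f_*.
\]
Fix $d$. Choose smooth $\phi_1,\ldots,\phi_d$ with disjoint compact supports in $U$, $\int\phi_j=0$ and $\int\phi_j^2=1$. For $\beta$ near zero, $f_\beta=f_0+\beta^\top\phi$ lies in $\cM_\eps(\omega)$. This model is differentiable in quadratic mean. Its information at zero is diagonal, with entries $\int\phi_j^2/f_0\le1/f_*$.

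From a labeled sample of size $k=\lfloor\kappa m\rfloor$, form
\[
\widehat\beta=\frac1k\sum_{i\le k}(1-Y_i)\phi(p_i)-\int\phi f_0.
\]
This estimator is unbiased, because the non-nulls have density $f_\beta-\pinull$ and $\int\phi=0$. Under $\beta=h/\sqrt m$, the central limit theorem gives $\sqrt m\,\widehat\beta-h\Rightarrow N(0,\Sigma)$ with $\Sigma\preceq vI_d$.

Applied to the output of a labeler, the same formula is a randomized estimator based on $m$ unlabeled $p$-values. The probabilities of any event under the two inputs differ by at most the labeler's error. Taking $r=v'd$ and nearly optimal labelers, we obtain
\[
\liminf_{m\to\infty}\Delta_{k,m}(\cM_\eps(\omega))\ge\PP\{f_*\chi_d^2>v'd\}-\PP\{v\chi_d^2>v'd\}.
\]
The right side tends to one as $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{app:plugin}

\begin{proof}
Let $d=\lceil m^{1/3}\rceil$. Fix a smooth $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $\int\varphi^2=1$. Put $\phi_j(t)=\sqrt d\,\varphi(dt-j+1)$ for $1\le j\le d$. With $f_0$ as in \eqref{eq:base}, define
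\[
f_\sigma=f_0+ad^{-3/2}\sum_j\sigma_j\phi_j,\qquad\ell_\sigma=\pinull/f_\sigma,\qquad\sigma\in\{-1,1\}^d.
\]
For a small constant $a>0$, these densities belong to $\cM_\eps(\omega)$ and
\[
1+\chi^2\big(f_\sigma^{\otimes m}\,\|\,f_0^{\otimes m}\big)\le\exp\{a^2m/(d^2f_*)\}\le e^{d/16}.
\]

The integral $\int\ell_\sigma\phi_j$ depends only on $\sigma_j$, and its two values differ by at least $cd^{-3/2}$. Let $\widehat\sigma_j$ be the sign whose value is closer to $\int\widehat g\phi_j$. Take $\sigma$ uniformly at random. If the data come from $f_0$, Hoeffding's inequality shows that $\widehat\sigma$ has at most $d/4$ errors with probability at most $e^{-d/8}$. If the data come from $f_\sigma$, Cauchy--Schwarz bounds this probability by $(e^{d/16}e^{-d/8})^{1/2}=e^{-d/32}$. Hence there are a constant $c_1>0$ and a choice of $\sigma$ for which, under $f_\sigma$,
\[
\mu=\int(\widehat g-\ell_\sigma)\phi\quad\text{satisfies}\quad\PP\{\|\mu\|^2\ge c_1d^{-2}\}\ge1-e^{-d/32}.
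\]

For this $\sigma$ and a sample $(p_i,y_i)_{i\le k}$, set
\[
V_i=(y_i-\ell_\sigma(p_i))\,\phi(p_i)/f_\sigma(p_i).
\]
Let $W$ be the inner product of the averages of the $V_i$ over two disjoint sets of $\lfloor k/2\rfloor$ indices. With plug-in labels, the $V_i$ are i.i.d.\ given $\widehat g$. Their mean is $\mu$, and their second moment matrix is at most $I_d/f_*$ because the $\phi_j$ have disjoint supports. Therefore
\[
\EE[W\mid\widehat g]=\|\mu\|^2,\qquad\mathrm{Var}(W\mid\widehat g)\le C\Big(\frac{\|\mu\|^2}k+\frac d{k^2}\Big).
\]
With true labels, the same formulas hold with $\mu=0$. Since $k/d^{5/2}\to\infty$, Chebyshev's inequality shows that the event $\{W>c_1d^{-2}/2\}$ has probability tending to one for plug-in labels and to zero for true labels.
\end{proof}

\end{document}
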